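# The radius of attraction of a scalar homogeneous delay equation: Sharp asymptotics and the reach of the Krasovskii and Razumikhin techniques

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the radius $\Delta$ of the largest ball of initial functions attracted to zero by the equation $\dot x(t)=-ax^\mu(t)-bx^\mu(t-h)$, where $\mu>1$ and $|a|<b$. The quantity $(b-a)h\Delta^{\mu-1}$ is shown to lie between two positive constants depending on $\mu$ only. As $a/b\to1$, it tends to an explicit limit, which equals $3/2-\ln2$ in the cubic case and comes from the extinction time of a shock wave. For $\mu\ge2$, the limit as $a/b\to-1$ is also found. As $a/b\to1$, a new Lyapunov–Krasovskii functional certifies the correct order $b/(b-a)$ of $bh\Delta^{\mu-1}$, whereas Razumikhin tests with a fixed horizon certify at most the order of its logarithm.

## 1. Introduction

A homogeneous delay system of degree greater than one inherits asymptotic stability from its delay-free counterpart, whatever the delay (Aleksandrov & Zhabko, 2012). The property is local, so its usefulness depends on the size of the attraction region.

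Balls contained in this region have been constructed with Razumikhin functions (Aleksandrov, Hu, & Zhabko, 2014), with Krasovskii functionals (Efimov & Aleksandrov, 2021; Zhabko & Alexandrova, 2019), and with a combination of the two (Portilla, Alexandrova, & Mondié, 2021). Portilla, Alexandrova, Mondié, and Zhabko (2021), cited below as Portilla et al. (2021), made the constants explicit and compared the first two techniques. Their test case for the attraction region is the equation
$$\dot x(t)=-ax^\mu(t)-bx^\mu(t-h),\qquad a+b>0.\tag{1}$$
In their example the functional gives a somewhat larger ball. All these results are lower bounds. Upper bounds have been obtained for other equations, numerically by Scholl, Hagenmeyer, and Gröll (2019) and from particular solutions by Humphries and Magpantay (2015).

We ask how large the true radius of attraction $\Delta$ of (1) is, and how much of it each technique can certify. For $a\ge|b|$, a classical energy functional gives $\Delta=\infty$; see Hale and Verduyn Lunel (1993, Chapter 5) for the cubic case. In the remaining sector $|a|<b$, we prove that $\Delta^{\mu-1}$ is of exact order $1/((b-a)h)$. Our main result is
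$$\lim_{a/b\uparrow1}\,(b-a)h\Delta^{\mu-1}=C_\mu:=1+k+\ln k,\tag{2}$$
where $k\in(0,1)$ is the root of $(\mu-1)k^\mu+\mu k^{\mu-1}=1$. We know of no earlier determination of even the order of $\Delta$. For fixed $b$ and $h$, the estimates of Portilla et al. (2021) stay bounded as $a\to b$, where $\Delta\to\infty$, and they vanish as $a\to-b$, where $\Delta$ stays away from zero.

The proof of (2) maps the whole future of a solution onto a finite time interval of a scalar conservation law. Attraction is then decided by whether a periodic shock wave dies out within this interval. Viewing a long delay interval as a space variable is a known idea (Giacomelli & Politi, 1996). Other borrowed tools are credited where they are used.

Section 2 collects known facts. Section 3 examines what the two Lyapunov techniques can certify, and Section 4 treats the true radius. An example and a discussion follow in Sections 5 and 6. Two elementary proofs are deferred to the appendix.

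**Notation:** The degree $\mu>1$ is real, and $\nu=\mu-1$. The powers $x^\mu=|x|^{\nu}x$ and $w^{1/\mu}$ keep the sign of the argument. We write $x(t,\varphi)$ for the solution with initial function $\varphi$, $x_t$ for its state on $[t-h,t]$, and $|\varphi|_h$ for the supremum norm on $[-h,0]$. A function $\varphi$ is *attracted* if $x(t,\varphi)$ exists for all $t\ge0$ and tends to zero. The radius $\Delta$ is the supremum of those $\delta$ for which every continuous $\varphi$ with $|\varphi|_h\le\delta$ is attracted.

## 2. Previous results

### 2.1. Properties of the scalar equation

A change of the time unit replaces $(a,b,h)$ by $(a/b,1,bh)$. From now on we therefore consider
$$\dot x(t)=-ay(t)-y(t-h),\qquad y=x^\mu,\quad -1<a<1,\tag{3}$$
and we put $\eta=1-a$. The trivial solution is asymptotically stable (Aleksandrov & Zhabko, 2012).

If $x(t)$ solves (3) and $c>0$, then $c^{-1}x(c^{-\nu}t)$ solves (3) with the delay $c^\nu h$. Hence
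$$\Lambda(a)=\eta h\Delta^\nu$$
does not depend on $h$. In the original variables, $\Lambda=(b-a)h\Delta^{\mu-1}$.

For $0<a<1$, the modulus $|x(t)|$ decreases whenever $a|y(t)|>|y(t-h)|$. Thus the solutions exist for all $t\ge0$, and $|\varphi|_h\le1$ implies
$$|y(t)|\le a^{-n},\qquad t\le nh,\quad n=0,1,\dots\tag{4}$$

### 2.2. Existing estimates

Portilla et al. (2021) write (1) with $\alpha_1=-a$, $\alpha_2=-b$ and an odd integer $\mu$, and use the Lyapunov function $x^2$. Their estimates of $\Delta$ do not exceed the radius $\delta$ of an auxiliary neighbourhood. Their restrictions on $\delta$ imply
$$h\delta^\nu<\frac{1+a}{4\mu}\quad\text{(Razumikhin)},\qquad h\delta^\nu<2(1+a)\quad\text{(Krasovskii)}.\tag{5}$$

### 2.3. Entropy solutions

We will need the conservation law
$$\partial_sw+\partial_\xi F(w)=0,\qquad F(w)=\mu w^{1/\mu}.\tag{6}$$
A bounded function $w\in C([0,S);L^1_{\rm loc}(\mathbb R))$ is an *entropy solution* if
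$$\partial_s|w-c|+\partial_\xi|F(w)-F(c)|\le0\quad\text{for all }c\in\mathbb R\tag{7}$$
in the sense of distributions.

Suppose that $w$ is a locally Lipschitz solution on both sides of a $C^1$ curve, with continuous left and right traces $w_-<w_+$. Then (7) holds across the curve under the following two conditions (Dafermos, 2016, Chapter 8). The speed of the curve is the slope of the chord of $F$ over $[w_-,w_+]$ (Rankine–Hugoniot), and the graph of $F$ lies above this chord (Oleinik).

The uniqueness theorem of Kruzhkov extends to fluxes that are merely continuous. We use it in the following form.

**Theorem 1** (Kruzhkov & Panov, 1991; see also Panov, 2022, Section 5). *Two entropy solutions of (6) on $[0,S)\times\mathbb R$ with the same bounded periodic initial function coincide.*

## 3. Estimates via the two Lyapunov techniques

In this section, $0<a<1$.

### 3.1. Lyapunov–Razumikhin approach

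Let $l\ge2$ be an integer, and let $V\in C^1(\mathbb R)$ satisfy $V(0)=0$ and $xV'(x)>0$ for $x\ne0$. We say that $V$ *passes the test with horizon $lh$ at level $\delta$* if $dV(x(t))/dt\le0$ at every instant $t\ge(l-1)h$ at which a solution of (3) obeys
$$|x(\xi)|\le\delta,\qquad V(x(\xi))\le V(x(t)),\qquad \xi\in[t-lh,t].$$
The Razumikhin argument in Portilla et al. (2021) requires at least this property with $l=2$, and the radius it certifies is at most $\delta$. The next result, proved in the appendix, bounds $\delta$ for every choice of $V$.

**Theorem 2.** *A function passing the test with horizon $2h$ at level $\delta$ exists if and only if*
$$h\delta^\nu\le J(a):=\int_{-a^{1/\mu}}^1\frac{dx}{1-ax^\mu}.$$
*Here $J(a)=\mu^{-1}\ln(1/\eta)+O(1)$ as $\eta\to0$. For any fixed $l$ and all sufficiently small $\eta$, the test with horizon $lh$ can be passed only if $h\delta^\nu\le C\ln(1/\eta)$, where $C$ depends on $\mu$ and $l$ only.*

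### 3.2. Lyapunov–Krasovskii approach

Introduce
$$E(\varphi)=\frac{2|\varphi(0)|^{\mu+1}}{\mu+1}+\int_{-h}^0|\varphi(\theta)|^{2\mu}d\theta,$$
$$W(\varphi,\theta)=\varphi(0)-\int_{-h}^\theta\varphi^\mu(s)\,ds+a\int_\theta^0\varphi^\mu(s)\,ds,$$
$$Q(\varphi)=\frac{2W(\varphi,0)\varphi(0)|\varphi(0)|^\mu}{\mu+1}+\int_{-h}^0W(\varphi,\theta)\varphi^\mu(\theta)|\varphi(\theta)|^\mu d\theta.$$
The energy $E$ is classical, and $W(\varphi,0)$ appears in the scalar functional of Zhabko and Alexandrova (2019). The term $Q$ is modelled on the interaction functionals used for conservation laws (see Golse & Perthame, 2013).

Let $r=r(\varphi)\ge0$ be the root of $r^{\mu+1}+hr^{2\mu}=E(\varphi)$, and put
$$N=r+hr^\mu,\qquad G(r)=r^\mu N^2=EN,$$
$$\gamma=\frac{\mu-1}{\mu+1},\qquad K=\frac{27}\gamma,\qquad c_0=\frac{\gamma^2}{744}.$$
Our functional is
$$v(\varphi)=KG(r)-Q(\varphi)+\frac\gamma4\int_{-h}^0\Bigl(1+\frac\theta h\Bigr)|\varphi(\theta)|^{2\mu+1}d\theta.\tag{8}$$

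**Lemma 1.** *Functional (8) satisfies*
$$(K-3)G(r)\le v(\varphi)\le(K+3)G(r)+|\varphi|_hE(\varphi).$$

*Proof.* Since $((\mu+1)/2)^{1/(\mu+1)}<2$, we have $|\varphi(0)|\le2r(1+hr^\nu)^{1/(\mu+1)}\le2N$. The Cauchy–Schwarz inequality gives $\int_{-h}^0|\varphi|^\mu d\theta\le(hr^\mu N)^{1/2}\le N$. Hence
$$|\varphi(0)|\le3N,\qquad|W(\varphi,\theta)|\le3N,\tag{9}$$
and $|Q|\le3NE=3G$. The last summand of (8) lies between $0$ and $|\varphi|_hE$. ∎

**Lemma 2.** *Along the solutions of (3), with $r=r(x_t)$,*
$$\frac{dv(x_t)}{dt}\le-\frac\gamma8r^{2\mu+1}\qquad\text{whenever}\quad\eta(1+hr^\nu)\le c_0.$$

*Proof.* Put $\tilde y=-y(t-h)$ and $d=\tilde y-y$, so that $\dot x=d+\eta y$. Then
$$\dot E=2y(d+\eta y)+y^2-\tilde y^2=2\eta y^2-d^2.$$
As a function of $E$, the quantity $G$ is continuously differentiable, and
$$\frac{dG}{dE}=N+N\,\frac{1+\mu hr^\nu}{\mu+1+2\mu hr^\nu}\in\Bigl[N,\frac32N\Bigr].$$
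Therefore
$$\dot G\le3\eta Ny^2-Nd^2.\tag{10}$$

To differentiate $Q$, write $W=W(x_t,0)$ and $\psi(y)=y|y|$. By (3), the value $W(x_t,s-t)$ does not depend on $t$ for fixed $s$. Moreover,
$$\dot W=-(1+a)y,\qquad W(x_t,-h)=(1+a)x-aW.\tag{11}$$
It follows that
$$\dot Q=-\frac{2(1+a)}{\mu+1}|x|y^2+2W|y|(d+\eta y)+W\psi(y)+\bigl((1+a)x-aW\bigr)\psi(\tilde y).$$
We have $\psi(\tilde y)=\psi(y)+2|y|d+e$ with $|e|\le d^2$, and so
$$\dot Q=(1+a)\bigl(\gamma|x|y^2+2x|y|d+xe\bigr)+W\bigl(\eta\psi(\tilde y)+2\eta\psi(y)-e\bigr).$$
Now use (9), $2|yd|\le\gamma y^2/2+2d^2/\gamma$ and $\tilde y^2\le2y^2+2d^2$:
$$\dot Q\ge\frac\gamma2|x|y^2-\frac6\gamma|x|d^2-|W|(4\eta y^2+3d^2)\ge\frac\gamma2|x|^{2\mu+1}-KNd^2-12\eta Ny^2.\tag{12}$$

Define $m\ge0$ by
$$m^{2\mu+1}=|x(t)|^{2\mu+1}+\frac1h\int_{t-h}^t|x(s)|^{2\mu+1}ds.$$
Combining (10), (12) and the derivative of the last summand of (8), and noting that $3K+12\le93/\gamma$, we get
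$$\dot v\le\frac{93}\gamma\eta Ny^2-\frac\gamma4m^{2\mu+1}.$$
Hölder's inequality gives $E\le m^{\mu+1}+hm^{2\mu}$, that is, $r\le m$. Thus $Ny^2\le(1+hr^\nu)m^{2\mu+1}$, and the claim follows from $93c_0/\gamma=\gamma/8$. ∎

**Theorem 3.** *Let $R>0$ and $\eta(1+hR^\nu)\le c_0$. Then every continuous $\varphi$ with $v(\varphi)<(K-3)G(R)$ is attracted. In particular,*
$$h\Delta^\nu\ge\frac{c_0-\eta}{2\eta}\qquad\text{for }0<\eta<c_0.$$

*Proof.* By Lemmas 1 and 2, $r(x_t)<R$ for all $t\ge0$, and $r(x_t)^{2\mu+1}$ is integrable on $[0,\infty)$. The solution is bounded, so $\dot E\le2y^2$ is bounded above. If $E(x_{t_j})\ge2\varepsilon$ along a sequence $t_j\to\infty$, then $E\ge\varepsilon$ on intervals of a fixed length ending at $t_j$, which contradicts integrability. Hence $E(x_t)\to0$ and $x(t)\to0$.

Next, let $\eta(1+2h\delta^\nu)=c_0$ and $R=2^{1/\nu}\delta$. If $|\varphi|_h\le\delta$, then $r\le\delta$ and
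$$v(\varphi)\le(K+4)G(\delta)<2(K-3)G(\delta)\le(K-3)G(R).\qquad∎$$

## 4. The true radius

We keep the assumption $0<a<1$ in Sections 4.1–4.3.

### 4.1. Reduction to step initial functions

Let $\Sigma$ be the set of initial functions that equal $\pm1$ on $[-h,\theta_0)$ and $\mp1$ on $[\theta_0,0)$ for some $\theta_0\in[-h,0]$, and have $\varphi(0)\in[-1,1]$. The corresponding solutions are locally Lipschitz for $t\ge0$. The next lemma combines the maximum principle with the classical fact that negative delayed feedback preserves slow oscillation (see Krisztin, 2008).

**Lemma 3.** *If $|\varphi|_h\le1$ and $T\ge h$, then*
$$|x(T,\varphi)|\le\max_{\tilde\varphi\in\Sigma}|x(T,\tilde\varphi)|.$$
*If all elements of $\Sigma$ are attracted, then $\Delta\ge1$.*

*Proof.* For $0<\varepsilon\le1$, put $g(x)=x^\mu+\varepsilon x$ and consider
$$\dot x=-ag(x)-u(t)\quad\text{on }[0,h],\qquad\dot x=-ag(x)-g(x(t-h))\quad\text{on }[h,T],$$
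with $|x(0)|\le1$ and measurable $|u|\le1$. The solutions are uniformly bounded and uniformly Lipschitz. By uniqueness, they depend continuously on $(x(0),u)$ when $u$ carries the weak-$*$ topology. Hence $x(T)$ attains its maximum.

At a maximiser, solve the adjoint problem
$$\dot\zeta(t)=g'(x(t))\bigl(a\zeta(t)+\zeta(t+h)\bigr),\qquad\zeta(T)=1,\qquad\zeta(t)=0\ \text{ for }t>T.$$
The derivative of $x(T)$ in a direction $u_1$ equals $-\int_0^h\zeta u_1\,dt$. Thus $u=-\operatorname{sgn}\zeta$ almost everywhere on the set where $\zeta\ne0$.

Since $g'>0$, the derivative of $\zeta(t)\exp\bigl(-a\int_0^tg'(x(s))ds\bigr)$ has the sign of $\zeta(t+h)$. Consequently $\zeta>0$ on $[T-h,T]$. Also, if $\zeta(z)=0$ and $\zeta$ has a strict sign on $(z,z+h]$, then it has the opposite sign on $[z-h,z)\cap[0,T]$. By induction, the zeros of $\zeta$ in $[0,T]$ are more than $h$ apart. The maximising $u$ therefore takes the values $\pm1$ and switches at most once.

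As $\varepsilon\to0$, the solutions converge on $[0,T]$, uniformly in the data, to those of (3) with $\varphi^\mu(t-h)=u(t)$. Together with the symmetry $x\mapsto-x$, this proves the inequality.

Finally, the states $x_h(\tilde\varphi)$, $\tilde\varphi\in\Sigma$, form a compact set of continuous functions. If they are all attracted, then stability and continuous dependence make the attraction uniform. The second claim follows. ∎

### 4.2. A shock wave with finite lifetime

Put $q=k^{-\nu}>1$, with $k$ as in (2). The equation for $k$ reads $q=\mu+\nu k$. Hence
$$\frac{\mu(1+k)}{1+k^\mu}=q,\qquad q-1-\ln q=\nu C_\mu>0.\tag{13}$$
Let $U$ be the entropy solution of (6) whose initial function equals $(-1)^j$ on $(j,j+1)$, $j\in\mathbb Z$, and let
$$I(s)=\int_0^1|U(s,\xi)|\,d\xi.$$
The shocks of $U$ emit characteristics tangentially, a pattern known for the cubic flux (Lee-Bapty & Crighton, 1987). Homogeneity allows us to sum up all their interactions.

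**Lemma 4.** *Let $s_*=1/(\nu C_\mu)$. The function $I$ is continuous, positive on $[0,s_*)$, and zero on $[s_*,\infty)$. Moreover, $U(s,\xi+1)=-U(s,\xi)$.*

*Proof.* We construct $U$ explicitly. Let $\sigma(p)=0$ for $1\le p<q$, and define $\sigma$ for $p\ge q$ by the Volterra equation
$$(q-1)\sigma(p)=1+\int_{p/q}^p\frac{\sigma(z)}z\,dz.\tag{14}$$
This will be the time at which the characteristic of speed $p$ is emitted. Differentiation gives
$$(q-1)p\,\sigma'(p)=\sigma(p)-\sigma(p/q),\qquad p>q,\ p\neq q^2.\tag{15}$$
The right-hand side is positive on $[q,q^2)$, and it remains positive as long as $\sigma$ has been increasing. Thus $\sigma$ is continuous and strictly increasing on $[q,\infty)$. By (14), $(q-1)\sigma(p)\le1+\sigma(p)\ln q$, so $\sigma$ is bounded. Passing to the limit in (14) and using (13), we find $\sigma(\infty)=s_*$.

We also have
$$\Bigl(p-\frac pq\Bigr)\sigma(p)=1+\int_{p/q}^p\sigma(z)\,dz,\qquad p\ge q.\tag{16}$$
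Indeed, both sides equal $1$ at $p=q$, and their derivatives agree by (15).

For $0<s<s_*$, set $P(s)=q$ if $s\le\sigma(q)$, and $P(s)=\sigma^{-1}(s)$ otherwise. Define
$$\ell_p(s)=1+ps-\int_1^p\sigma(z)\,dz,\qquad\Gamma(s)=\ell_{P(s)}(s)-1.$$
Then $\Gamma'=P$, and $\partial_p\ell_p(s)=s-\sigma(p)>0$ for $1\le p<P(s)$. As $p$ runs over $[P/q,P]$, the point $\ell_p(s)$ increases to $\Gamma(s)+1$. For $s\ge\sigma(q)$ it starts at $\Gamma(s)$, by (16). For $s<\sigma(q)=1/(q-1)$ it starts at $1+s>qs=\Gamma(s)$.

In the strip $\Gamma(s)<\xi<\Gamma(s)+1$, we can therefore put
$$U(s,\ell_p(s))=p^{-\mu/\nu}\quad\text{for }P/q<p<P,$$
and $U=1$ in the remaining triangle $qs<\xi\le1+s$. Extend $U$ by $U(s,\xi+1)=-U(s,\xi)$. Inside the strip, $U$ is locally Lipschitz and constant along lines of speed $F'(U)$, so it solves (6) there.

On the curve $\xi=\Gamma(s)$, the traces are
$$w_+=(P/q)^{-\mu/\nu},\qquad w_-=-P^{-\mu/\nu}=-k^\mu w_+.$$
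By (13), the chord of $F$ over $[w_-,w_+]$ has slope $qw_+^{-\nu/\mu}=P=\Gamma'$. Since also $F'(w_-)=P$, the chord is tangent to $F$ at $w_-$. The function $F$ is convex on $[w_-,0]$, so it lies above the chord there. On $[0,w_+]$, the difference between $F$ and the chord is concave and nonnegative at both ends. Both jump conditions hold, and the other shocks follow by symmetry.

Finally, $\sup_\xi|U(s,\xi)|=(P/q)^{-\mu/\nu}\to0$ as $s\to s_*$. The extension by zero for $s\ge s_*$ is thus an entropy solution with the prescribed initial function. It is the only one by Theorem 1. ∎

### 4.3. The limit $a\to1$

Fix $\lambda>0$ and take $h=\lambda/\eta$. Define
$$\tau_n=\frac{a^{n\nu/\mu-1}}{\mu h},\qquad s_n=\sum_{i=1}^n\tau_i=S_\eta\bigl(1-a^{n\nu/\mu}\bigr),\qquad S_\eta=\frac{a^{-1/\mu}}{\mu h\,(1-a^{\nu/\mu})}.$$
As $\eta\to0$, we have $\max_n\tau_n\to0$ and $S_\eta\to S:=1/(\nu\lambda)$.

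**Lemma 5.** *As $\eta\to0$,*
$$\frac{a^n}h\int_{(n-1)h}^{nh}|x(t,\varphi)|^\mu dt-I(s_n)\to0$$
*uniformly in $n\ge0$ and $\varphi\in\Sigma$.*

*Proof.* Assume $a\ge1/2$, and put
$$w_n(\xi)=(-a)^n\,y\bigl((n-1+\xi)h\bigr),\qquad\xi>0.$$
The first term in the statement is $\int_0^1|w_n|\,d\xi$. For $n\ge1$, the function $F(w_n)$ is locally Lipschitz, and equation (3) together with the definition of $w_n$ gives the exact relations
$$w_n-w_{n-1}+\tau_n\partial_\xi F(w_n)=0,\qquad w_n(\xi)=-a\,w_{n-1}(\xi+1).\tag{17}$$
The first is the implicit Euler scheme for (6), with steps of finite total length $S_\eta$. We follow the standard convergence argument for monotone schemes (Crandall & Majda, 1980).

*Shifts in $\xi$.* For $0<\rho\le1$, consider
$$D(t)=|x(t+\rho h)-x(t)|+\int_{t-h}^t|y(z+\rho h)-y(z)|\,dz.$$
Increments of $x$ and $y$ have the same sign, so (3) gives $\dot D\le\eta|y(t+\rho h)-y(t)|$ almost everywhere. Integrating over a delay interval, we obtain $aD((j+1)h)\le D(jh)$.

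On $[0,h]$ we have $|\dot x|\le2$ and $|y|\le2$ by (4). Since $\varphi$ has at most one jump in $(-h,0)$, it follows that $D(0)\le7\rho h$. Hence, for $i=0,1,\dots$,
$$\sup_{(i,i+1)}|w_n|\le a^{-i},\qquad\int_i^{i+1}|w_n(\xi+\rho)-w_n(\xi)|\,d\xi\le7a^{-i}\rho.\tag{18}$$

*Shifts in $n$.* Fix $L>0$, and let $C$ denote constants depending on $L$ and $\mu$ only. Let $\bar w_n(\xi)$ be the mean of $w_n$ over $[\xi,\xi+\rho]$. By (18), $\|w_n-\bar w_n\|_{L^1(0,L)}\le C\rho$. By (17), $|\bar w_n-\bar w_{n-1}|\le C\tau_n/\rho$ on $(0,L)$. Choosing $\rho=\min\{1,|s_n-s_m|^{1/2}\}$, and using the bound in (18) when $|s_n-s_m|>1$, we get
$$\|w_n-w_m\|_{L^1(0,L)}\le C|s_n-s_m|^{1/2}.\tag{19}$$

*Passage to the limit.* Interpolate the values $w_n$ at the points $s_n$ linearly in $s$, and extend the result by its limit for $s\ge S_\eta$. Take any sequence $\eta\to0$ with any choice of $\varphi\in\Sigma$. By (18), (19) and the Kolmogorov–Riesz and Arzelà–Ascoli theorems, a subsequence of the interpolants converges in every $L^1(0,L)$, uniformly in $s\ge0$. The limit $w$ is continuous in $s$ with values in these spaces, and $|w|\le1$.

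The second relation in (17), together with (19), gives $w(s,\xi+1)=-w(s,\xi)$. We use this identity to extend $w$ to $\xi\in\mathbb R$. On $(0,1)$, the function $w(0,\cdot)$ takes the values $\pm1$ and switches at most once. It is therefore a translate of $U(0,\cdot)$.

Multiplying the first relation in (17) by $\operatorname{sgn}(w_n-c)$ yields
$$|w_n-c|-|w_{n-1}-c|+\tau_n\partial_\xi|F(w_n)-F(c)|\le0.$$
Multiply this by a nonnegative test function, sum and integrate by parts, and pass to the limit. We obtain (7) for $0<s<S$ and $\xi>0$, and then for all $\xi$ by periodicity.

By Theorem 1, $w$ is a translate of $U$ for $s\le S$. As $|U|$ has period $1$ in $\xi$, we have $\int_0^1|w(s,\xi)|d\xi=I(s)$ for these $s$. Since $s_n<S_\eta\to S$ and the sequence was arbitrary, the lemma follows. ∎

**Theorem 4.** *For every $\mu>1$,*
$$\lim_{a\uparrow1}\Lambda(a)=C_\mu=1+k+\ln k.$$
*Moreover, if $\lambda>C_\mu$ and $\eta$ is sufficiently small, then the solution with the constant initial function $(\lambda/(\eta h))^{1/\nu}$ is unbounded.*

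*Proof.* By scaling, it suffices to examine the unit ball for $h=\lambda/\eta$.

Let $\lambda>C_\mu$. Then $S<s_*$. By Lemma 4, the values $I(s_n)$ have a positive lower bound independent of $n$ and of small $\eta$. Apply Lemma 5 to $\varphi\equiv1$. The mean of $|x|^\mu$ over $[(n-1)h,nh]$ is at least a positive multiple of $a^{-n}$, so the solution is unbounded. Hence $\Delta\le1$ and $\Lambda(a)\le\lambda$.

Let $\lambda<C_\mu$. Then $S>s_*$, so for small $\eta$ there is a first index $n$ with $s_n\ge s_*$. For this index,
$$a^{n\nu/\mu}=1-s_n/S_\eta\to1-\lambda/C_\mu>0,$$
and therefore $a^{-n}$ stays bounded. By (4) and Lemmas 4 and 5, uniformly in $\varphi\in\Sigma$,
$$|x_{nh}|_h=O(1),\qquad E(x_{nh})=o(h).$$
Since $hr^{2\mu}\le E$, we have $r(x_{nh})\to0$, and Lemma 1 gives $v(x_{nh})=o(h^2)$.

Fix $R>0$ with $\lambda R^\nu<c_0$. For small $\eta$ we have $\eta(1+hR^\nu)\le c_0$, while $G(R)\ge h^2R^{3\mu}$. Theorem 3 shows that all these states $x_{nh}$ are attracted. By Lemma 3, $\Delta\ge1$, that is, $\Lambda(a)\ge\lambda$. ∎

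### 4.4. The whole sector

The last result covers all $a\in(-1,1)$ and is proved in the appendix. Let $\Delta_0>0$ be the root of
$$\Delta_0+\Delta_0^\mu=c_*-c_*^\mu,\qquad c_*=\bigl(\max\{\mu,2\}\bigr)^{-1/\nu}.$$

**Theorem 5.** *Let $\mu>1$.*

*(i) The bound $h\Delta^\nu\ge\Delta_0^\nu$ holds for all $a\in(-1,1)$.*

*(ii) If $\mu\ge2$, then $h\Delta^\nu\to\Delta_0^\nu$ as $a\downarrow-1$.*

*(iii) On $(-1,1)$, the function $\Lambda$ lies between two positive constants depending on $\mu$ only.*

## 5. Illustrative example

Take $\mu=3$. Then $k=1/2$, $c_0=1/2976$ and $\Delta_0\approx0.3441$. In the variables of (1), Theorems 4 and 5 give
$$\Delta\sim\sqrt{\frac{3/2-\ln2}{(b-a)h}}\quad\text{as }a/b\uparrow1,\qquad\qquad\Delta\sim\frac{\Delta_0}{\sqrt{bh}}\quad\text{as }a/b\downarrow-1.$$
Thus $\Lambda$ tends to about $0.807$ at one edge of the sector and to about $0.237$ at the other.

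Table 1 evaluates the formulae for $b=1$ and $h=10$. Its last column is the leading asymptotic term and is not a certified bound.

**Table 1.** Radii for the cubic equation.

| $b-a$ | Earlier estimates, by (5) | Ceiling for horizon $2h$, Theorem 2 | Certified by Theorem 3 | Leading term, Theorem 4 |
|---|---|---|---|---|
| $10^{-6}$ | $<0.64$ | $0.79$ | $4.09$ | $284$ |
| $10^{-9}$ | $<0.64$ | $0.93$ | $129$ | $8.98\cdot10^3$ |

Near the other edge, for $a=-0.999$, the earlier estimates are below $0.015$ by (5), whereas Theorem 5 certifies $\Delta>0.108$.

## 6. Discussion

The results lead to the following observations.

⋆ The radius is governed by $b-a$, the distance to the region of global stability. The stability margin $a+b$ of the delay-free equation, which enters both bounds in (5), does not affect its order.

⋆ Portilla et al. (2021) found the Razumikhin technique the better one for the decay of small solutions. For the attraction region near $a=b$, the functional wins by an unbounded factor. It certifies $h\Delta^\nu$ of order $1/\eta$, against $\ln(1/\eta)$ for any Razumikhin test with a fixed horizon.

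⋆ Lemma 4 suggests the reason. The wave $U$ keeps its full height until $s=1/(q-1)$, which corresponds to a number of delay intervals of order $1/\eta$. Meanwhile only the width of its plateau decreases. An integral registers this loss, but a maximum over a few delay intervals does not.

⋆ The order $1/\eta$ relies on the dimension being one. For complex $x$, with $x^\mu=|x|^\nu x$, equation (3) has a solution $Re^{i\omega t}$ with $hR^\nu=\arccos(-a)/\sqrt{1-a^2}$. This planar system therefore has $h\Delta^\nu=O(\eta^{-1/2})$.

## 7. Conclusion

We have found the order of the radius of attraction of (1) throughout the sector $|a|<b$, its sharp asymptotics as $a/b\to1$, and, for $\mu\ge2$, its limit as $a/b\to-1$. The functional (8) attains the correct order near $a=b$, although with a small constant. The values of $\Lambda$ inside the sector and the rate of convergence in Theorem 4 are not determined here.

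## Appendix

We first bound the radius from above away from $a=1$. Below, $W(t)=x(t)-\int_{t-h}^ty(s)\,ds$. The identity $\dot W=-(1+a)y$ from (11) holds for every real $a$.

**Lemma 6.** *For each $a_1\in(0,1)$ there is $h_1$ such that the function $\varphi(\theta)=\theta/h$ is not attracted if $-1<a\le a_1$ and $h\ge h_1$.*

*Proof.* Suppose that $\varphi$ is attracted, and let $0=z_0<z_1<\dots$ be the successive zeros of the solution. If there is a last zero $z_j$, put $z_{j+1}=\infty$. Writing $y=|x|^\nu x$ and using an integrating factor, we see by induction that $x$ has the sign $(-1)^j$ on $(z_j,z_j+h]$. In particular, $z_{j+1}>z_j+h$. Define
$$m_j=\int_{z_j-h}^{z_j}|y|\,dt,\qquad L_j=\int_{z_j}^{z_{j+1}}|y|\,dt,\qquad M_j=\max_{[z_j,z_{j+1})}|x|,$$
with $M_{-1}=1$, and with $m_{j+1}=0$ if $z_{j+1}=\infty$. Note that $m_0=h/(\mu+1)$.

Integrating $\dot W$ over $[z_j,z_{j+1})$ and (3) over $[z_j,z_j+h]$, we obtain
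$$m_{j+1}=(1+a)L_j-m_j,\qquad m_j\le M_j+\max\{a,0\}L_j.\tag{20}$$
Attraction implies $\inf_jm_j=0$. Fix $\varepsilon\in(0,1/12]$ with $(32\varepsilon)^\mu\le\varepsilon$. We derive a contradiction for large $h$ in three cases.

*Case $a\le-\varepsilon$.* On $[0,h/2]$ we have $\dot x\ge\varepsilon x^\mu+2^{-\mu}$ with $x(0)=0$. For large $h$, the solution blows up in this interval.

*Case $\varepsilon\le a\le a_1$.* Evaluating (3) at a maximum of $|x|$ gives $aM_j^\mu\le M_{j-1}^\mu$, so $M_j\le a^{-(j+1)/\mu}$. By (20), $am_{j+1}\ge m_j-2M_j$. Summation gives
$$a^jm_j\ge m_0-\frac{2a^{-1/\mu}}{1-a^{\nu/\mu}}.$$
For large $h$, the right-hand side exceeds $1$ uniformly in $a$.

*Case $|a|\le\varepsilon$.* For large $h$, the inequality $8\varepsilon m_j\ge M_{j-1}$ holds at $j=0$. Assuming it for some $j$, we show that $M_j\le4\varepsilon L_j$. If $M_j\le m_j/2$, this follows from (20). Otherwise $M_{j-1}\le16\varepsilon M_j$. At the points of $[z_j,z_{j+1})$ where $|x|\ge M_j/2$, we then have
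$$\frac{d|x|}{dt}\le\varepsilon|y|+M_{j-1}^\mu\le2\varepsilon|y|,$$
and integration gives $M_j/2\le2\varepsilon L_j$.

Now (20) yields $m_j\le5\varepsilon L_j$ and
$$m_{j+1}\ge(1-6\varepsilon)L_j\ge L_j/2\ge\max\{M_j/(8\varepsilon),\,m_j\}.$$
By induction, $m_j\ge m_0$ for all $j$. ∎

**Proof of Theorem 5.** In (i) and (ii) we scale so that $h=1$.

(i) Let $|\varphi|_h<\Delta_0$. Choose $c<c_*$ with $|\varphi|_h<c$ and $|W(0)|<c-c^\mu$. Suppose that $t$ is the first instant at which $|x|=c$ or $|W|=c-c^\mu$. The first equality is impossible, because $|x(t)|<|W(t)|+c^\mu\le c$. If $W(t)=c-c^\mu$, then $x(t)>c-2c^\mu>0$ and $\dot W(t)<0$, which is impossible at a first crossing. The opposite sign is symmetric. Hence $|x|<c$ for all $t$.

Let $\bar c=\limsup_{t\to\infty}|x(t)|$ and $\varepsilon>0$. For large $t$, the inequality $|W|\ge\bar c^\mu+2\varepsilon$ forces $x$ to have the sign of $W$, with $|x|\ge\varepsilon$. Then $|W|$ decreases at a rate of at least $(1+a)\varepsilon^\mu$. Thus $\limsup|W|\le\bar c^\mu$, and so $\bar c\le2\bar c^\mu$. Since $\bar c^\nu<1/2$, we conclude that $\bar c=0$.

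(ii) For $\mu\ge2$, the number $W_*=c_*-c_*^\mu$ is the maximum of $c-c^\mu$ over $c\ge0$. Take any $\delta>\Delta_0$ with $\delta^\mu<W_*$. Choose a continuous $\varphi$ with $|\varphi|_h=\delta$ that equals $-\delta$ except near zero and has $\varphi(0)=\delta$, so that $W(0)>W_*$.

Consider first $a=-1$. Then $W$ is constant, and $x(t)=W(0)+\int_{t-1}^ty\,ds$ stays positive for $t\ge0$. If the solution is global, the numbers $\beta_n=\inf_{t\ge n}x(t)$ satisfy
$$\beta_{n+1}\ge W(0)+\beta_n^\mu\ge\beta_n+W(0)-W_*.$$
Thus the solution either blows up or grows faster than any exponential. In both cases there is $t_0>1/2$ with
$$x(t_0)>2\max_{t\le t_0-1/2}|x(t)|,\qquad x(t_0)^\nu>4/\nu.$$
By continuous dependence, these inequalities persist for $a$ close to $-1$. For such $a$, we have $\dot x\ge(|a|-2^{-\mu})x^\mu\ge x^\mu/2$ on $[t_0,t_0+1/2]$ as long as the solution exists. It therefore blows up in this interval. Hence $\limsup_{a\downarrow-1}\Delta\le\delta$, and (i) completes the proof.

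(iii) By Theorem 4, there is $a_1<1$ such that $C_\mu/2\le\Lambda\le2C_\mu$ on $(a_1,1)$. On $(-1,a_1]$, part (i) and Lemma 6 give $(1-a_1)\Delta_0^\nu\le\Lambda\le2h_1$. ∎

**Proof of Theorem 2.** Let $h\delta^\nu\le J(a)$ and $V=x^2$. If the test with horizon $2h$ fails, then, up to a change of sign, there is a solution with $x(t)=M\in(0,\delta]$, $\dot x(t)>0$ and $|x|\le M$ on $[t-2h,t]$. Then $x(t-h)<-a^{1/\mu}M$, while $\dot x\le M^\mu-ax^\mu$ on $[t-h,t]$. Integration gives $hM^\nu>J(a)$, a contradiction.

Conversely, scale so that $\delta=1$, and let $h>J(a)$. Choose $\beta\in(a^{1/\mu},1)$ with $T:=\int_{-\beta}^1(1-ax^\mu)^{-1}dx<h$. Choose a continuous $\omega:[0,h]\to[0,1]$ with integral $T$ and with $\omega(h)=(\beta^\mu-a)/(1-a)$. The solution of
$$\dot x=\omega(t)(1-ax^\mu),\qquad x(0)=-\beta,$$
increases to $x(h)=1$. It solves (3) with the continuous initial function defined by
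$$-\varphi^\mu(t-h)=\omega(t)+(1-\omega(t))ax^\mu(t),\qquad t\in[0,h].$$
Indeed, $\varphi(0)=-\beta$ and $|\varphi|_h\le1$. Moreover, $\dot x(h)=\beta^\mu-a>0$. Any $V$ fails the test on this solution if $V(1)\ge V(-1)$, and on its negative otherwise.

The asymptotics of $J$ follow from $1-ax^\mu=\eta+a\mu(1-x)+O((1-x)^2)$ near $x=1$.

For the horizon $lh$, scale so that $\delta=2$, and take $\varphi\equiv1$. Let $\eta$ be so small that $a\ge1/2$ and $a^{-l/\mu}\le2$. By (4), $|x|\le2$ up to the time $lh$, and the functions
$$X_n(t)=(-1)^na^{n/\mu}x((n-1)h+t),\qquad t\in[0,h],$$
take values in $[-1,1]$. They satisfy $X_0\equiv1$ and $\dot X_n=a^{1-n\nu/\mu}(X_{n-1}^\mu-X_n^\mu)$. Hence there is $c=c(\mu)>0$ such that $\dot X_n\ge c(\rho-X_n)$ whenever $X_{n-1}\ge\rho\ge1/2$ and $X_n<\rho$.

Put $\varepsilon=\eta/(2\mu l)$ and $T_1=c^{-1}\ln(2/\varepsilon)$, and suppose that $h\ge lT_1$. By induction, $X_n\ge1-n\varepsilon$ on $[nT_1,h]$ for $n\le l$. In particular, $X_l(h)\ge1-\eta/(2\mu)>a^{1/\mu}$, and (4) gives
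$$|x(lh)|>\max_{t\le(l-1)h}|x(t)|.$$
So at some instant in $((l-1)h,lh)$, the function $|x|$ equals its running maximum and has a positive derivative. At that instant every $V$ fails the test on $x$ or on $-x$. Passing the test therefore requires $h\delta^\nu<2^\nu lT_1$, which is the required bound. ∎
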